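# When Does Scalarization Reach the Pareto Front? An Exact Law and a Task Threshold for Random Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear scalarization usually matches specialized multi-task optimizers in experiments, although it provably misses Pareto optima of nonconvex models. The semidefinite relaxation of fair PCA shows the same discrepancy. This paper determines how often such failures occur when the tasks are Gaussian. We index the Pareto front by Tchebycheff preferences and use a max-min reformulation to reduce the question to a single ray in the space of task values. We then prove an exact law: with $k$ tasks, the convex relaxation is attained along the ray with probability $\mathbb P(N\ge k-1)$, where $N$ is a sum of Bernoulli variables determined by the landscape of one task. For a shared representation of width $q\le n/2$ in dimension $n$, this gives a threshold at $k=n^{1/3+o(1)}q^{2/3}$ tasks. Below it, linear scalarization reaches a given balanced trade-off with high probability, and above it no weights do. For fixed and proportional widths, the transition follows an eigenvalue spacing distribution. Finally, for objectives of odd degree at least three, the limiting success probability decays geometrically in $k$.

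## 1 Introduction

Multi-task learning trains one model for several objectives, most often by optimizing a weighted sum. When the attainable values form a convex set, this *linear scalarization* reaches every Pareto optimum. Shared representations break convexity. Even so, large experimental studies find that tuned weights perform as well as specialized optimizers (Xin et al., 2022; Kurin et al., 2022).

Existing theory does not explain this. Xin et al. (2022) asked whether nonconvexity makes scalarization insufficient. Hu et al. (2023) showed that it generally misses some Pareto optima, already for linear networks, and called for a theory of its empirical success. Fair PCA raises the same issue. Its semidefinite relaxation is exact for two groups and can fail for three. Tantipongpipat et al. (2019) nevertheless found it nearly always exact in experiments, and left open whether better guarantees hold beyond the worst case. These results show that failures exist, but not how common they are. We therefore ask:

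> *On typical instances, how many tasks can share a model before linear scalarization stops reaching a prescribed trade-off?*

The main difficulty is that the relevant weights depend on the data. For fixed weights, a random weighted objective almost surely has a unique maximizer. Optimized weights are drawn toward ties between maximizers, and ties are where scalarization fails.

Our starting point is the approach of Qiu et al. (2024) to multi-objective reinforcement learning. They index Pareto optima by Tchebycheff preferences and rewrite each Tchebycheff problem as a game against a player who chooses weights. For their stochastic policies, the minimax theorem applies to this game. For a single nonconvex model it may fail, and we compute the probability that it does.

**Contribution.**

- We prove an exact formula for the probability that the convex relaxation is attained along a given ray (Theorem 4.2). It holds for every smooth, centered model class with Gaussian objectives of constant variance, and for every task covariance.
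- For shared linear representations and fair PCA, we locate the threshold at $k=n^{1/3+o(1)}q^{2/3}$ tasks and prove both directions. For fixed $q$ and for $q$ proportional to $n$, we obtain the limiting transition curve (Theorem 5.2).
- For polynomial objectives of odd degree $p\ge3$, the success probability tends to $\vartheta_p^{\,k-1}$ for an explicit $\vartheta_p<1$ (Theorem 6.1). High dimension alone therefore does not make scalarization succeed.

**Related Work.** Tchebycheff scalarization goes back to Bowman (1976) and Choo and Atkins (1983). Hu et al. (2023) study scalar-output tasks at widths $1$ and $k-1$, and give sign conditions for reaching *every* Pareto optimum. Jiang et al. (2026) obtain full coverage by assuming hidden convexity. For fair PCA (Samadi et al., 2018), Tantipongpipat et al. (2019) prove exactness for two groups and a rank overhead of $O(\sqrt k)$ in general. Xu et al. (2026) give a spectral condition under which a related relaxation returns a projection.

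Burer and Ye (2020) and Wang and Kılınç-Karzan (2021) prove exactness results for other random quadratic programs with few constraints. Amelunxen and Bürgisser (2015) express the rank distribution of a random semidefinite program through curvature measures, which is the closest precedent for our formula. To our knowledge, no threshold in the number of tasks was known for shared representations.

Our change of variables belongs to the theory of tube and Kac–Rice formulas (Adler and Taylor, 2007). The margin in Definition 4.1 comes from a process introduced by Taylor et al. (2005). The random matrix and spin glass results that we use are stated in Appendix E.

**Notation.** We write $\Delta_k$ for the probability simplex and $\Delta_k^o$ for its relative interior. The $m$-th elementary symmetric polynomial is $\mathrm e_m$. Matrices carry the Frobenius inner product, and GOE denotes the Gaussian orthogonal ensemble. Limits of random variables are in probability, except that $\Rightarrow$ denotes convergence in distribution.

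## 2 Problem Formulation

**Model Class and Tasks.** Let $E$ be a Euclidean space of dimension $D$. A *model class* is a compact smooth submanifold $\mathcal M$ of the unit sphere of $E$, without boundary and of dimension $d\ge1$. We assume that $0$ is an interior point of $K:=\operatorname{conv}\mathcal M$. Points of $K$ represent randomized models.

Let $2\le k\le D$, let $G_1,\dots,G_k$ be independent standard Gaussian vectors in $E$, and let $\Sigma\succ0$ be a $k\times k$ task covariance. The value of model $x$ on task $i$ is
$$V_i(x)=\langle W_i,x\rangle,\qquad W_i=\sum_j(\Sigma^{1/2})_{ij}G_j .$$
Larger values are better, and we write $V=(V_1,\dots,V_k)$. Throughout, $Z$ is a standard Gaussian vector in $E$, and
$$h(Z)=\max_{x\in\mathcal M}\langle Z,x\rangle,\qquad \bar h=\mathbb E\,h(Z).$$
Since $h$ is 1-Lipschitz, $\operatorname{Var}h(Z)\le1$.

**Shared Representations.** Consider $k$ multi-output regression tasks with whitened inputs in $\mathbb R^n$ and coefficient matrices $\Theta_i$. A shared linear layer of width $q$ determines an orthogonal projection $P$ of rank $q$. With optimal heads, the variance explained on task $i$ is $\langle B_i,P\rangle$, where $B_i=\Theta_i\Theta_i^\top$. In fair PCA, $B_i$ is the covariance of group $i$.

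The gain over a uniformly random representation is $\langle B_i,P-\frac qnI\rangle$, which depends only on the traceless part of $B_i$. We therefore let $E$ be the traceless symmetric matrices and set
$$\mathcal M_{n,q}=\Big\{\sigma^{-1}\big(P-\tfrac qnI\big):P\text{ a projection of rank }q\Big\},\qquad \sigma^2=\frac{q(n-q)}n .$$
Here $d=q(n-q)$, and $K$ corresponds to the semidefinite relaxation $\{0\preceq X\preceq I,\ \operatorname{tr}X=q\}$. The map $P\mapsto I-P$ allows us to assume $q\le n/2$.

Our model takes the traceless parts of the $B_i$ to be the $W_i$. Up to scale, this is the central limit of tasks with many isotropic Gaussian outputs, or of groups with many isotropic Gaussian samples. Adding a multiple of $I$ makes every $B_i$ positive definite without changing the gains.

## 3 Optimization Targets

**Tchebycheff Scalarization.** For a preference $\lambda\in\Delta_k^o$ and a reference point $r$, Tchebycheff scalarization minimizes $\max_i\lambda_i(r_i-V_i(x))$. Qiu et al. (2024) place $r$ just above the individual optima. We use $r_i=c/\lambda_i$ for a constant $c$, so that the reference does not depend on the data. The problem becomes
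$$\tau_{\mathcal M}=\max_{x\in\mathcal M}\min_i\lambda_iV_i(x).\tag{1}$$
At least one solution of (1) is Pareto optimal. Conversely, every Pareto optimal $x$ with positive values solves (1) for $\lambda_i\propto1/V_i(x)$. On $\mathcal M_{n,q}$, uniform $\lambda$ gives the fair PCA objective of Tantipongpipat et al. (2019) for groups of equal total variance.

**Reformulation.** Replacing the minimum over tasks by a minimum over weights gives
$$\tau_{\mathcal M}=\max_{x\in\mathcal M}\min_{w\in\Delta_k}\sum_iw_i\lambda_iV_i(x)\ \le\ \min_{w\in\Delta_k}\max_{x\in\mathcal M}\sum_iw_i\lambda_iV_i(x)=:\tau_K.\tag{2}$$
By the minimax theorem, $\tau_K=\max_{x\in K}\min_i\lambda_iV_i(x)$ is the value of the convex relaxation.

**Definition 3.1 (Reachable Preference).** A preference $\lambda$ is *reachable* if some solution of (1) maximizes $w^\top V$ over $\mathcal M$ for some $w\in\Delta_k$.

**Proposition 3.2.** If $2k\le d$, then almost surely $\lambda$ is reachable if and only if $\tau_{\mathcal M}=\tau_K$.

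Thus the question about scalarization and the question about the fair PCA relaxation coincide. To study them, put $u=(1/\lambda_1,\dots,1/\lambda_k)$. The convex body $V(K)$ almost surely contains $0$ in its interior, so the ray through $u$ has a unique exit point.

**Definition 3.3 (Attained Ray).** The ray through $u$ is *attained* if its exit point from $V(K)$ belongs to $V(\mathcal M)$.

The exit point is the relaxed Tchebycheff solution when all tasks are binding. We measure how firmly they bind by
$$\alpha=\min_i\frac{(\Sigma^{-1}u)_i}{\sqrt{(\Sigma^{-1})_{ii}\;u^\top\Sigma^{-1}u}} .$$

**Assumption 3.4 (Balanced Preference).** Along the sequence of instances, $2k\le d$, $k=o(\bar h^2)$, $\alpha>0$, and
$$\frac{\sqrt{\log k}}{\alpha}\Big(\frac1{\bar h}+\frac1{\sqrt{k\bar h}}\Big)\to0 .$$

For independent tasks ($\Sigma=I$) with $\max_i\lambda_i/\min_i\lambda_i$ bounded, we have $\alpha\asymp k^{-1/2}$. It then suffices that $2k\le d$ and $k\log k=o(\bar h^2)$. For unit variances, a fixed common correlation in $(0,1)$ and uniform $\lambda$, we have $\alpha\asymp1/k$. It then suffices that $2k\le d$ and $k\log k=o(\bar h)$.

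**Proposition 3.5.** Under Assumption 3.4, with probability tending to one, $\lambda$ is reachable if and only if the ray through $u$ is attained.

## 4 An Exact Law for Scalarization

We now describe the probability of attainment through a single task. Almost surely, $\langle Z,\cdot\rangle$ has a unique maximizer $x=x(Z)$ on $\mathcal M$, and its negative Hessian there has positive eigenvalues $\kappa_1,\dots,\kappa_d$ (Lemma B.1).

**Definition 4.1 (Margin and Capacity).** The *margin* of $Z$ is
$$g=\inf_{y\in\mathcal M\setminus\{x\}}\frac{\langle Z,x\rangle-\langle Z,y\rangle}{\|x-y\|^2/2}.$$
It satisfies $0<g\le\min_j\kappa_j$. Given $Z$, the *capacity* $N$ is a sum of $d$ independent Bernoulli variables with means $g/\kappa_1,\dots,g/\kappa_d$.

The capacity compares the global quadratic growth of the landscape with its local curvatures. It is small if one direction is much flatter than the rest, or if a distant local maximum is nearly optimal.

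**Theorem 4.2 (Exact Law).** For every model class, every $2\le k\le D$, every $\Sigma\succ0$ and every $u\ne0$,
$$\mathbb P(\text{the ray through }u\text{ is attained})=\mathbb P(N\ge k-1).$$

The distribution of $N$ does not involve $k$, $\Sigma$ or $u$. Together with Propositions 3.2 and 3.5, the theorem gives the following.

**Corollary 4.3.** Under Assumption 3.4,
$$\mathbb P(\lambda\text{ is reachable})=\mathbb P(\tau_{\mathcal M}=\tau_K)=\mathbb P(N\ge k-1)+o(1).$$

## 5 The Task Threshold for Shared Representations

For $\mathcal M_{n,q}$, the vector $Z$ is a traceless GOE matrix. Let $z_1>\dots>z_n$ be its eigenvalues, and let $\mu_q=\mathbb E(z_1+\dots+z_q)$.

**Proposition 5.1.** For $\mathcal M_{n,q}$ we have $\bar h\asymp\sqrt{nq}$ and
$$N=\sum_{a\le q<b}\operatorname{Bernoulli}\Big(\frac{z_q-z_{q+1}}{z_a-z_b}\Big).\tag{3}$$
For every sequence $1\le q\le n/2$ with $n\to\infty$,
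$$\frac{N}{\mu_q\,(z_q-z_{q+1})}\to1 .$$

The term $(a,b)=(q,q+1)$ in (3) equals one, and every other term has mean below one. So the ray is attained almost surely for two tasks, and fails with positive probability for three or more. This agrees with the known distinction between two and three groups. The next theorem shows that failure nevertheless stays rare until $k$ is polynomially large.

**Theorem 5.2 (Task Threshold).** Let $n\to\infty$ and $1\le q\le n/2$, and suppose that Assumption 3.4 holds for $\mathcal M_{n,q}$. Let $\pi$ be the probability that $\lambda$ is reachable, or equivalently that the semidefinite relaxation is exact.

**(a)** For every fixed $\varepsilon>0$,
$$\pi\to1\ \text{ if }k\le n^{1/3-\varepsilon}q^{2/3},\qquad \pi\to0\ \text{ if }k\ge n^{1/3+\varepsilon}q^{2/3}.$$

**(b)** Suppose $q$ is fixed and $k/(qn^{1/3})\to c\in[0,\infty]$. Then
$$\pi\to\mathbb P(\mathfrak a_q-\mathfrak a_{q+1}>c),$$
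where $\mathfrak a_1>\mathfrak a_2>\cdots$ is the GOE Airy point process.

**(c)** Suppose $q/n\to\beta\in(0,1/2]$ and $k/n\to c\in[0,\infty]$. Let $b$ be the point above which the semicircle law on $[-2,2]$ has mass $\beta$. Then
$$\pi\to\mathbb P\Big(\mathfrak s>\frac{6c}{4-b^2}\Big),$$
where $\mathfrak s$ has the GOE Gaudin–Mehta spacing distribution with mean one.

**Remark 5.3 (Range of the Theorem).** For independent tasks and comparable preference entries, Assumption 3.4 holds whenever $k\log k=o(nq)$. This extends far beyond the threshold, almost to the number of parameters. For a fixed common correlation and uniform $\lambda$, it holds whenever $k\log k=o(\sqrt{nq})$. That range contains the threshold if $q\le n^{1-\delta}$ for a fixed $\delta>0$.

## 6 Extension to Higher-Degree Objectives

Shared linear representations have no suboptimal local maxima. For comparison, we consider a rugged landscape. Fix an odd $p\ge3$ and let
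$$\mathcal M=\{v^{\otimes p}:v\in S^{n-1}\}$$
inside the space of symmetric tensors. Each task is then a random homogeneous polynomial of degree $p$ in a shared direction $v$. This is the spherical $p$-spin model.

Let $E_\infty=2\sqrt{(p-1)/p}$, and let $E_0=\lim\bar h/\sqrt n>E_\infty$ be the ground state constant of Lemma E.4.

**Theorem 6.1 (Geometric Decay).** Let $n\to\infty$ under Assumption 3.4. If $k$ is fixed, then
$$\mathbb P(\lambda\text{ is reachable})\to\vartheta_p^{\,k-1},\qquad \vartheta_p=\frac{2}{E_0\big(E_0+\sqrt{E_0^2-E_\infty^2}\big)}<\frac34 .$$
If $k\to\infty$, the probability tends to zero.

For cubic objectives, $E_0\approx1.657$ and $\vartheta_3\approx0.62$. Table 1 compares the model classes.

| Model class | Capacity $N$ | Success probability for fixed $k$ |
|---|---|---|
| Shared representation, fixed $q$ | order $n^{1/3}$ | tends to $1$ |
| Shared representation, any $q\le n/2$ | $n^{1/3+o(1)}q^{2/3}$ | tends to $1$ |
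| Shared representation, $q\asymp n$ | order $n$ | tends to $1$ |
| Odd degree $p\ge3$ | asymptotically geometric | tends to $\vartheta_p^{\,k-1}$ |

*Table 1: Reach of linear scalarization as $n\to\infty$.*

## 7 Theoretical Analysis

### 7.1 Proof Sketch of Theorem 4.2

We map each weight vector to the direction of the values achieved by its maximizer. By rotation invariance, the probability of attainment is the expected Jacobian of this map. Since $\mathcal M$ lies on a sphere, the values and gradients of a task at a fixed model are independent. With $m=k-1$, the expected Jacobian becomes
$$\mathbb E\Big[\mathrm e_m(1/\kappa_1,\dots,1/\kappa_d)\int_0^\infty mt^{m-1}e^{-th-t^2/2}\,dt\Big].$$
The factor $e^{-th-t^2/2}$ is the Gaussian density ratio for the shift $Z\mapsto Z+t\,x(Z)$. This shift preserves the maximizer and raises the margin and all curvatures by $t$. After changing variables, the integrand is the derivative in $t$ of a Bernoulli tail probability, on the range $t<g$. Integrating gives $\mathbb P(N\ge m)$.

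### 7.2 Proof Sketch of Theorems 5.2 and 6.1

Given $Z$, the capacity has mean $gS$, where $S=\sum_j1/\kappa_j$. For shared representations, $g$ is proportional to one eigenvalue gap, and Stein's identity shows that $S/\bar h\to1$. Known gap distributions then give Theorem 5.2.

For degree $p\ge3$, we have $S/\bar h\to\vartheta_p<1$ instead. The same shift shows that $\bar hg$ is asymptotically exponential. Hence $N$ converges to a Poisson variable with an exponential mean, which is geometric.

## 8 Conclusion

For Gaussian tasks, the reach of linear scalarization is governed by one statistic of the single-task landscape. With a shared linear representation, a balanced trade-off is typically reachable until the number of tasks is about $n^{1/3}q^{2/3}$. In this model, rare failures and routine success are therefore compatible. Our results concern global optima under a centered Gaussian model. They do not cover scalar-output tasks, a deterministic shared signal, or training dynamics. At intermediate widths, the threshold is determined up to a factor $n^{o(1)}$.

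## References

- R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.
- D. Amelunxen and P. Bürgisser. Intrinsic volumes of symmetric cones and applications in convex programming. *Math. Program.*, 2015.
- G. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge, 2010.
- A. Auffinger, G. Ben Arous, and J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 2013.
- P. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 2021.
- L. Benigni and P. Lopatto. Optimal delocalization for generalized Wigner matrices. *Adv. Math.*, 2022.
- V. Bowman. On the relationship of the Tchebycheff norm and the efficient frontier of multiple-criteria objectives. In *Multiple Criteria Decision Making*, 1976.
- S. Burer and Y. Ye. Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs. *Math. Program.*, 2020.
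- E. Choo and D. Atkins. Proper efficiency in nonconvex multicriteria programming. *Math. Oper. Res.*, 1983.
- L. Erdős and H.-T. Yau. Gap universality of generalized Wigner and β-ensembles. *J. Eur. Math. Soc.*, 2015.
- L. Erdős, H.-T. Yau, and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.*, 2012.
- Y. Hu, R. Xian, Q. Wu, Q. Fan, L. Yin, and H. Zhao. Revisiting scalarization in multi-task learning: A theoretical perspective. *NeurIPS*, 2023.
- L. Jiang, C. Huang, and L. Chen. SURF: Steering the scalarization weight to uniformly traverse the Pareto front. arXiv:2605.20619, 2026.
- V. Kurin, A. De Palma, I. Kostrikov, S. Whiteson, and M. P. Kumar. In defense of the unitary scalarization for deep multi-task learning. *NeurIPS*, 2022.
- M. L. Mehta. *Random Matrices*. Third edition, Elsevier, 2004.
- S. Qiu, D. Zhang, R. Yang, B. Lyu, and T. Zhang. Traversing Pareto optimal policies: Provably efficient multi-objective reinforcement learning. arXiv:2407.17466, 2024.
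- J. Ramírez, B. Rider, and B. Virág. Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.*, 2011.
- S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh, and S. Vempala. The price of fair PCA: One extra dimension. *NeurIPS*, 2018.
- E. Subag. The complexity of spherical p-spin models: A second moment approach. *Ann. Probab.*, 2017.
- U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*, 2019.
- J. Taylor, A. Takemura, and R. Adler. Validity of the expected Euler characteristic heuristic. *Ann. Probab.*, 2005.
- C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.
- A. Wang and F. Kılınç-Karzan. A geometric view of SDP exactness in QCQPs and its applications. arXiv preprint, 2021.
- D. Xin, B. Ghorbani, A. Garg, O. Firat, and J. Gilmer. Do current multi-task optimization methods in deep learning even help? *NeurIPS*, 2022.
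- C. Xu, Y. Yang, and A. Wood. Fairness-regularized principal component analysis. arXiv:2611.33840, 2026.

# Appendix

Define $\mathcal G:E\to\mathbb R^k$ by $\mathcal Gx=(\langle G_i,x\rangle)_{i\le k}$, so that $V=\Sigma^{1/2}\mathcal G$. Almost surely $\mathcal G$ is onto. The ray through $u$ in $V(K)$ corresponds to the ray through
$$e=\Sigma^{-1/2}u/\|\Sigma^{-1/2}u\|$$
in $\mathcal GK$. The law of $\mathcal G$ is invariant under orthogonal transformations of $\mathbb R^k$. Throughout, $m=k-1$ and $S=\sum_j1/\kappa_j$.

## A Proofs for Section 3

### A.1 Proof of Proposition 3.2

**Part 1)** Suppose $\tau_{\mathcal M}=\tau_K$. Let $w$ attain the minimum defining $\tau_K$, and let $x$ solve (1). Then $\sum_iw_i\lambda_iV_i(x)\ge\tau_{\mathcal M}=\tau_K$. Hence $x$ maximizes the linear scalarization with weights proportional to $w_i\lambda_i$.

**Part 2)** We claim that almost surely no model is a critical point of two linearly independent combinations of the tasks. Consider triples $(x,L,W)$ with $x\in\mathcal M$, $L\subset\mathbb R^k$ a two-dimensional subspace, and $\sum_iw_iW_i\perp T_x\mathcal M$ for all $w\in L$. They form a smooth vector bundle of total dimension
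$$d+2(k-2)+(kD-2d)<kD .$$
Its projection to $E^k$ is therefore a null set. Since $W$ has a density, the claim follows.

**Part 3)** Suppose $x$ solves (1) and maximizes $w^\top V$ with $w\in\Delta_k$. Call task $i$ active if $\lambda_iV_i(x)=\tau_{\mathcal M}$. The convex hull of the active gradients contains zero, since otherwise some tangent direction would improve all active tasks. So $x$ is critical for $w'^\top V$ for some $w'\in\Delta_k$ supported on the active tasks. Part 2 gives $w=w'$. For every $y\in K$ it follows that
$$(w^\top u)\min_i\lambda_iV_i(y)\le w^\top V(y)\le w^\top V(x)=(w^\top u)\,\tau_{\mathcal M}.$$
Thus $\tau_K\le\tau_{\mathcal M}$, and (2) gives equality. ∎

### A.2 Proof of Proposition 3.5

We show that with probability tending to one, the exit point has a strictly positive outward normal.

**Part 1)** Let $\tau e$ be the exit point from $\mathcal GK$. For $y\perp e$, put $F(y)=h(\mathcal G^\top(e+y))$. Then $F(y)\ge\tau$, with equality exactly when $e+y$ is an outward normal at $\tau e$. Equality occurs for some $y$, because $0$ is interior and so every outward normal has positive inner product with $e$.

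Let $y^*$ be the minimizer of the convex function $F$ with smallest norm. Its law is invariant under orthogonal transformations of $e^\perp$.

**Part 2)** Put $s=L(\sqrt k/\bar h+\bar h^{-1/2})$. By Assumption 3.4, we can let $L\to\infty$ slowly enough that
$$s\le1\qquad\text{and}\qquad Ls\sqrt{(\log k)/k}<\alpha .$$
Condition on $C=\mathcal G^\top e$, which is independent of the restriction of $\mathcal G^\top$ to $e^\perp$. All points of $\mathcal M$ have norm one, so Lemma E.1 gives
$$\mathbb P\Big(\min_{\|y\|=s}F(y)<h(C)+1\Big)\le2\,\mathbb P\big(h(C+sZ)-s\|\xi\|\le h(C)+1\big),$$
where $\xi\sim\mathcal N(0,I_m)$ and $C,Z,\xi$ are independent.

The variable $h(C+sZ)$ has mean $\sqrt{1+s^2}\,\bar h\ge(1+s^2/3)\bar h$ and variance at most $2$. Hence
$$h(C+sZ)-s\|\xi\|-h(C)\ge s^2\bar h/3-O_{\mathbb P}(1+s\sqrt k).$$
Since $s^2\bar h\ge\max(L^2,Ls\sqrt k)$, both probabilities above tend to zero. As $F$ is convex and $F(0)=h(C)$, we get $\|y^*\|\le s$ with probability tending to one.

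**Part 3)** Let $a_i$ be the normalized $i$-th column of $\Sigma^{-1/2}$, so that $\langle a_i,e\rangle\ge\alpha$. A uniform $\theta\in S^{m-1}$ satisfies $\mathbb P(|\langle a,\theta\rangle|>r)\le2e^{-mr^2/2}$ whenever $\|a\|\le1$. Therefore
$$\max_i|\langle a_i,y^*\rangle|\le L\|y^*\|\sqrt{(\log k)/k}$$
except with probability $2k^{1-L^2/4}\to0$. With probability tending to one, the right side is less than $\alpha$. Then $w=\Sigma^{-1/2}(e+y^*)$ is strictly positive, and it is an outward normal to $V(K)$ at the exit point $\tau'u$.

On this event, every $x\in K$ with $V(x)\ge\tau'u$ satisfies $V(x)=\tau'u$. So $\tau_K=\tau'$, and $\tau_{\mathcal M}=\tau_K$ holds exactly when the ray is attained. Proposition 3.2 finishes the proof. ∎

## B Proofs for Section 4

### B.1 Lemmas for Theorem 4.2

Let $\mathcal O$ be the set of $M\in E$ for which $\langle M,\cdot\rangle$ has a unique maximizer $x(M)$ on $\mathcal M$, with positive definite negative Hessian $A(M)$.

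**Lemma B.1.** The set $\mathcal O$ is open and has full measure. On $\mathcal O$, the map $x(\cdot)$ is smooth. Its derivative $H(M)$ equals $A(M)^{-1}$ on $T_{x(M)}\mathcal M$ and vanishes on the orthogonal complement. Moreover, $0<g(M)\le\min_j\kappa_j(M)$.

*Proof.* The convex function $h$ is differentiable almost everywhere, and differentiability implies a unique maximizer. Sard's theorem, applied to the map $(x,M)\mapsto M$ on the normal bundle of $\mathcal M$, shows that almost every $M$ has only nondegenerate critical points.

Openness and smoothness follow from compactness and the implicit function theorem. Differentiating the first-order condition shows that $A\,dx$ is the tangential component of $dM$, which gives $H$.

The ratio defining $g$ is bounded away from zero near $x$ by nondegeneracy, and elsewhere by uniqueness and compactness. Letting $y\to x$ along an eigendirection gives $g\le\kappa_j$. ∎

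**Lemma B.2 (Shift Identity).** Let $t>0$. If $x$ maximizes $\langle M,\cdot\rangle$ on $\mathcal M$, then $M+tx\in\mathcal O$ with maximizer $x$. The map $\Phi_t(M)=M+t\,x(M)$ is a diffeomorphism from $\mathcal O$ onto the open set $\{Z\in\mathcal O:g(Z)>t\}$. It increases $h$, $g$ and every $\kappa_j$ by $t$. For measurable $F\ge0$ and a standard Gaussian $M$,
$$\mathbb E\big[F(Z)\mathbf 1\{g(Z)>t\}\big]=\mathbb E\Big[F(\Phi_tM)\prod_j\Big(1+\frac t{\kappa_j(M)}\Big)e^{-th(M)-t^2/2}\Big].\tag{4}$$

*Proof.* For unit vectors $x$ and $y$,
$$\langle M+tx,\,x-y\rangle=\langle M,\,x-y\rangle+\tfrac t2\|x-y\|^2 .$$
This gives the first claim and the increments of $g$ and $\kappa_j$. The increment of $h$ follows from $\|x\|=1$.

If $g(Z)>t$, the same identity shows that $Z-t\,x(Z)$ lies in $\mathcal O$ with maximizer $x(Z)$. This gives the inverse of $\Phi_t$. Finally, $\Phi_t$ has Jacobian $\det(I+tH)=\prod_j(1+t/\kappa_j)>0$, and $\|\Phi_tM\|^2=\|M\|^2+2th(M)+t^2$. Changing variables gives (4). ∎

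**Lemma B.3.** For $a>0$, $m\ge1$ and $\xi\sim\mathcal N(0,I_m)$,
$$m!\;\mathbb E\,\frac{a}{(a^2+\|\xi\|^2)^{(m+1)/2}}=\int_0^\infty mt^{m-1}e^{-at-t^2/2}\,dt .$$

*Proof.* The Fourier representation of the Poisson kernel is
$$\int_{\mathbb R^m}e^{-a\|v\|+i\langle v,\xi\rangle}dv=\frac{c_m\,a}{(a^2+\|\xi\|^2)^{(m+1)/2}} .$$
Setting $\xi=0$ gives $c_m=|S^{m-1}|(m-1)!$. Now take the expectation over $\xi$, use $\mathbb Ee^{i\langle v,\xi\rangle}=e^{-\|v\|^2/2}$, and pass to polar coordinates. ∎

### B.2 Proof of Theorem 4.2

By rotation invariance, the probability does not depend on $e$. We may therefore take $e$ uniform on $S^m$ and independent of $\mathcal G$.

**Part 1) Discard irregular weights.** Suppose the ray is attained at $\mathcal Gx$ with $x\in\mathcal M$. If $w$ is a unit outward normal there, then $x$ maximizes $\langle\mathcal G^\top w,\cdot\rangle$. We show that almost surely $\mathcal G^\top w\in\mathcal O$.

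Consider the vector bundle over $\mathcal M\times S^m$ given by
$$\mathcal I=\{(x,w,\mathcal G):\mathcal G^\top w\perp T_x\mathcal M\}.$$
It has dimension $kD+m$. Let $\mathcal I_0$ be the closed subset on which $x$ is a maximizer but $\mathcal G^\top w\notin\mathcal O$.

In the fibre over $(x,w)$, moving along the line $t\mapsto\mathcal G+t\,wx^\top$ adds $tx$ to $\mathcal G^\top w$. By Lemma B.2, each such line meets $\mathcal I_0$ at most once. Thus $\mathcal I_0$ is null in $\mathcal I$.

On $\{\mathcal Gx\ne0\}$, the map $(x,w,\mathcal G)\mapsto(\mathcal G,\mathcal Gx/\|\mathcal Gx\|)$ is smooth between manifolds of equal dimension. It therefore sends $\mathcal I_0$ to a null set, as required.

**Part 2) Apply the area formula.** On the open set $\{w\in S^m:\mathcal G^\top w\in\mathcal O\}$, define
$$v(w)=\mathcal G\,x(\mathcal G^\top w),\qquad\psi(w)=v(w)/\|v(w)\| .$$
The point $v(w)$ lies in $\mathcal G\mathcal M$ and on the boundary of $\mathcal GK$, with outward normal $w$. For almost every $e$, the exit point has a unique unit normal, because the gauge of $\mathcal GK$ is differentiable almost everywhere. Together with Part 1, this gives almost surely
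$$\mathbf 1\{\text{the ray through }e\text{ is attained}\}=\#\psi^{-1}(e).$$
By the area formula and rotation invariance, the probability of attainment equals the expected Jacobian of $\psi$ at any fixed $w$. We take $w=(1,0,\dots,0)$.

Write $M=G_1$, $x=x(M)$ and $H=H(M)$. Then $v(w)=(h(M),\xi)$, where $\xi=(\langle G_i,x\rangle)_{i\ge2}$. Since $HM=0$, the derivative of $v$ maps $w^\perp$ into itself, with determinant
$$J=\det\big(\langle G_i,HG_j\rangle\big)_{2\le i,j\le k}\ge0 .$$
Radial projection from a hyperplane with unit normal $w$ has Jacobian $\langle w,v\rangle/\|v\|^{m+1}$ at $v$. So the Jacobian of $\psi$ is
$$J\cdot\frac{h(M)}{(h(M)^2+\|\xi\|^2)^{(m+1)/2}} .$$

Given $M$, the vector $\xi$ is standard Gaussian. The determinant $J$ depends only on the components of $G_2,\dots,G_k$ in $T_x\mathcal M$. Since $x\perp T_x\mathcal M$, it is conditionally independent of $\xi$.

An $m\times m$ standard Gaussian matrix has expected squared determinant $m!$. The Cauchy–Binet formula therefore gives $\mathbb E[J\mid M]=m!\,\mathrm e_m(1/\kappa(M))$. By Lemma B.3,
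$$\mathbb P(\text{attained})=\int_0^\infty mt^{m-1}\,\mathbb E\big[\mathrm e_m(1/\kappa(M))\,e^{-th(M)-t^2/2}\big]\,dt.\tag{5}$$

**Part 3) Identify the integral.** For $0\le t\le g(Z)$, let $N_t$ be a sum of conditionally independent Bernoulli variables with means $t/\kappa_j(Z)$. Put $b_t(Z)=\mathbb P(N_t=m\mid Z)$. Since $\kappa_j(\Phi_tM)=\kappa_j(M)+t$,
$$b_t(\Phi_tM)=\frac{t^m\,\mathrm e_m(1/\kappa(M))}{\prod_j(1+t/\kappa_j(M))}.$$
Applying (4) with $F=b_t$ turns (5) into
$$\mathbb P(\text{attained})=\mathbb E\int_0^{g(Z)}\frac mt\,b_t(Z)\,dt .$$

Let $N_t^{(j)}$ omit the $j$-th summand. Then
$$\frac d{dt}\mathbb P(N_t\ge m\mid Z)=\sum_j\frac1{\kappa_j}\mathbb P\big(N_t^{(j)}=m-1\mid Z\big)=\frac mt\,b_t(Z).$$
The last equality holds because $(t/\kappa_j)\,\mathbb P(N_t^{(j)}=m-1\mid Z)$ is the probability that $N_t=m$ and the $j$-th summand equals one. Summing over $j$ counts each such outcome $m$ times. Integrating from $0$ to $g(Z)$ and taking expectations gives $\mathbb P(N\ge m)$. ∎

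## C Proofs for Section 5

### C.1 Lemma for Proposition 5.1

**Lemma C.1.** For any sequence of model classes with $\bar h\to\infty$ and $\bar hg\to\infty$, we have $N/(\bar hg)\to1$.

*Proof.* For $t>0$, let $X(Z)$ be the Euclidean projection of $Z/t$ onto $K$. This map is Lipschitz. Its derivative is almost everywhere symmetric, with eigenvalues in $[0,1/t]$. Also $\|X\|\le1$ and $\langle Z,X\rangle\le h(Z)$. Lemma E.2 gives
$$\mathbb E\big(\langle Z,X\rangle-\operatorname{div}X\big)^2\le1+\frac{\mathbb E\operatorname{div}X}t\le1+\frac{\bar h}t .$$

On the open set $\{g>t\}$, the vector $Z-t\,x(Z)$ is an outward normal to $K$ at $x(Z)$. There we have $X=x(Z)$, so $\langle Z,X\rangle=h(Z)$ and $\operatorname{div}X=S$. Taking $t=L/\bar h$ gives, for all $\varepsilon,L>0$,
$$\mathbb P(|S-h(Z)|>\varepsilon\bar h)\le\mathbb P(\bar hg\le L)+\varepsilon^{-2}\big(\bar h^{-2}+L^{-1}\big).$$
Pass to the limit along the sequence and then let $L\to\infty$. Since $h(Z)/\bar h\to1$, we get $S/\bar h\to1$.

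Given $Z$, the capacity has mean $gS\to\infty$ and variance at most $gS$. Chebyshev's inequality gives $N/(gS)\to1$. ∎

### C.2 Proof of Proposition 5.1

Let $v_1,\dots,v_n$ be the eigenvectors of $Z$. The maximizer $x$ corresponds to $P^*=\sum_{a\le q}v_av_a^\top$, so $\bar h=\mu_q/\sigma$. The average of the top $q$ eigenvalues lies between the average of the top $\lfloor n/2\rfloor$ and $z_1$. By Lemma E.3(i), $\mu_q\asymp q\sqrt n$, and hence $\bar h\asymp\sqrt{nq}$.

Parametrize nearby models $y$ by $P=e^RP^*e^{-R}$, where $R=\sum_{a\le q<b}\theta_{ab}(v_bv_a^\top-v_av_b^\top)$. To second order in $\theta$,
$$\langle Z,x-y\rangle=\frac1\sigma\sum_{a\le q<b}\theta_{ab}^2(z_a-z_b),\qquad\frac{\|x-y\|^2}2=\frac1{\sigma^2}\sum_{a\le q<b}\theta_{ab}^2 .$$
So the curvatures are $\kappa_{ab}=\sigma(z_a-z_b)$.

For an arbitrary projection $P$ of rank $q$, written in the eigenbasis of $Z$,
$$\langle Z,P^*-P\rangle=\sum_{a\le q}z_a(1-P_{aa})-\sum_{b>q}z_bP_{bb}\ge(z_q-z_{q+1})\big(q-\langle P^*,P\rangle\big).$$
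Since $\|x-y\|^2/2=(q-\langle P^*,P\rangle)/\sigma^2$, we get $g\ge\sigma(z_q-z_{q+1})$. The right side is the smallest curvature, so equality holds. This proves (3).

Finally, $\bar hg=\mu_q(z_q-z_{q+1})$. By Lemma E.3(ii), for every $\varepsilon>0$, with probability tending to one,
$$n^{1/3-\varepsilon}q^{2/3}\le\bar hg\le n^{1/3+\varepsilon}q^{2/3}.\tag{6}$$
In particular $\bar hg\to\infty$, and Lemma C.1 applies. ∎

### C.3 Proof of Theorem 5.2

Corollary 4.3 gives $\pi=\mathbb P(N\ge k-1)+o(1)$, and Proposition 5.1 gives $N/(\bar hg)\to1$. Part (a) follows from (6) with $\varepsilon/2$ in place of $\varepsilon$.

For part (b), Lemma E.3(i) and (iii) give
$$\mu_q\sim q\sqrt{2n},\qquad\sqrt2\,n^{1/6}(z_q-z_{q+1})\Rightarrow\mathfrak a_q-\mathfrak a_{q+1}.$$
Hence $N/(qn^{1/3})\Rightarrow\mathfrak a_q-\mathfrak a_{q+1}$.

For part (c), the semicircle density $\rho$ satisfies $\int_b^2x\rho(x)\,dx=(4-b^2)\rho(b)/3$. Lemma E.3(i) and (iv) give
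$$\mu_q\sim\sqrt{n/2}\;\frac{n(4-b^2)\rho(b)}3,\qquad\sqrt{2n}\,\rho(b)\,(z_q-z_{q+1})\Rightarrow\mathfrak s .$$
Hence $N/n\Rightarrow(4-b^2)\,\mathfrak s/6$.

Both limiting variables have continuous distributions on $(0,\infty)$, so the tail probabilities converge for all $c\in[0,\infty]$. ∎

## D Proofs for Section 6

### D.1 Lemmas for Theorem 6.1

**Lemma D.1.** Suppose $\bar h\to\infty$, $S/\bar h\to\vartheta\in(0,1)$ and $\bar h\min_j\kappa_j\to\infty$. Then $\mathbb P(N\ge m)\to\vartheta^m$ for every fixed $m$.

*Proof.* Fix $s>0$ and put $t=s/\bar h$. For small $\varepsilon>0$, define
$$\mathcal A_\varepsilon=\Big\{|S/\bar h-\vartheta|\le\varepsilon,\ \ |h/\bar h-1|\le\varepsilon,\ \ \bar h\min_j\kappa_j\ge1/\varepsilon\Big\}.$$
Its probability tends to one. Far enough along the sequence, on $\mathcal A_\varepsilon$,
$$\prod_j(1+t/\kappa_j)\,e^{-th-t^2/2}=e^{-(1-\vartheta)s+O(\varepsilon)},$$
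with constants depending on $s$. So (4) with $F=1$ gives $\liminf\mathbb P(g>t)\ge e^{-(1-\vartheta)s-O(\varepsilon)}$.

By Lemma B.2, $\Phi_tM\in\mathcal A_\varepsilon$ implies $M\in\mathcal A_{O(\varepsilon)}$. So (4) with $F=\mathbf 1_{\mathcal A_\varepsilon}$ gives $\limsup\mathbb P(g>t)\le e^{-(1-\vartheta)s+O(\varepsilon)}$. Thus $\bar hg\Rightarrow T$, where $T$ is exponential with rate $1-\vartheta$.

It follows that $\max_jg/\kappa_j\to0$ and $gS\Rightarrow\vartheta T$. By Poisson approximation conditionally on $Z$, the capacity converges in distribution to a Poisson variable with mean $\vartheta T$. This counts the arrivals of a Poisson process of rate $\vartheta$ before an independent clock of rate $1-\vartheta$ rings. It is at least $m$ with probability $\vartheta^m$. ∎

**Lemma D.2.** For the model class of Section 6, $S/\bar h\to\vartheta_p$ and $\bar h\min_j\kappa_j\to\infty$.

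*Proof.* This is a standard first-moment argument, with the notation of Lemma E.4. Write the negative Hessian at a local maximum of value $a$ as $aI-\Omega$. Let $\omega_j$ be the eigenvalues of $\Omega/\sqrt n$.

Fix $0<\varepsilon<(E_0-E_\infty)/2$. Let $\mathcal B$ be the event that $\max_j\omega_j>E_\infty+\varepsilon$, or that the empirical law of the $\omega_j$ is more than $\varepsilon$ from $\nu$ in bounded Lipschitz distance. For GOE matrices, Lemma E.3(i) gives $\mathbb P(\mathcal B)\le e^{-cn}$ for large $n$, with $c=c(\varepsilon)>0$.

If $|a/\sqrt n-E_0|\le\delta$ and $\Omega\preceq aI$, then
$$\det(aI-\Omega)\le n^{d/2}e^Y,\qquad Y=\sum_j\log\max(E_0+\delta-\omega_j,\varepsilon).$$
By the Hoffman–Wielandt inequality, $Y$ is an $O(1/\varepsilon)$-Lipschitz function of the Gaussian entries. Gaussian concentration and the semicircle law give
$$(\mathbb Ee^{2Y})^{1/2}=\exp\Big(n\int\log(E_0+\delta-\omega)\,\nu(d\omega)+o(n)\Big).$$

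Apply the Cauchy–Schwarz inequality in (7). The expected number of local maxima with $|a/\sqrt n-E_0|\le\delta$ at which $\mathcal B$ holds is at most
$$\exp\big(n[\Psi(E_0)+O(\delta)-c/2]+o(n)\big).$$
Since $\Psi(E_0)=0$, this tends to zero for small $\delta$.

As $h(Z)/\sqrt n\to E_0$, the event $\mathcal B$ fails at the global maximum with probability tending to one, for every $\varepsilon$. Therefore $\min_j\kappa_j/\sqrt n$ stays bounded away from zero, and
$$\frac S{\sqrt n}\to\int\frac{\nu(d\omega)}{E_0-\omega}=\frac2{E_0+\sqrt{E_0^2-E_\infty^2}} .$$
Both claims follow from $\bar h/\sqrt n\to E_0$. ∎

### D.2 Proof of Theorem 6.1

We have $\vartheta_p<2/E_\infty^2\le3/4$. For fixed $k$, combine Corollary 4.3 with Lemmas D.1 and D.2. These lemmas also show that $N$ is bounded in probability, which gives the claim for $k\to\infty$. ∎

## E Other Supporting Lemmas

The following results are known.

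**Lemma E.1 (Gordon's comparison; Thrampoulidis et al., 2015).** Let $\mathcal X,\mathcal Y$ be compact sets and let $f$ be continuous. Let the matrix $A$ and the vectors $Z,\xi$ have independent standard Gaussian entries. For every $c$,
$$\mathbb P\Big(\min_{y\in\mathcal Y}\max_{x\in\mathcal X}\,[y^\top Ax+f(x,y)]<c\Big)\le2\,\mathbb P\Big(\min_{y\in\mathcal Y}\max_{x\in\mathcal X}\,\big[\|y\|\langle Z,x\rangle+\|x\|\langle\xi,y\rangle+f(x,y)\big]\le c\Big).$$

**Lemma E.2 (Stein identities; Bellec and Zhang, 2021).** For a Lipschitz map $X:E\to E$, evaluated at a standard Gaussian $Z$, we have $\mathbb E\langle Z,X\rangle=\mathbb E\operatorname{div}X$ and
$$\mathbb E\big(\langle Z,X\rangle-\operatorname{div}X\big)^2=\mathbb E\|X\|^2+\mathbb E\operatorname{tr}\big((\nabla X)^2\big).$$

**Lemma E.3 (GOE eigenvalues).** Let $\zeta_1>\dots>\zeta_n$ be GOE eigenvalues, scaled so that the limiting semicircle density $\rho$ is supported on $[-2,2]$.

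1. **(i)** (Anderson et al., 2010.) The empirical law converges to $\rho$ and $\zeta_1\to2$. In both cases, a fixed deviation has probability exponentially small in $n$. For fixed $a$, $\mathbb E\zeta_a\to2$. If $q/n\to\int_b^2\rho$, then $n^{-1}\mathbb E\sum_{a\le q}\zeta_a\to\int_b^2x\rho(x)\,dx$.
2. **(ii)** (Rigidity: Erdős et al., 2012. Level repulsion: Benigni and Lopatto, 2022.) For each $\varepsilon>0$, uniformly in $q\le n/2$,
$$\mathbb P\big(n^{-\varepsilon}\le n^{2/3}q^{1/3}(\zeta_q-\zeta_{q+1})\le n^\varepsilon\big)\to1 .$$
3. **(iii)** (Ramírez et al., 2011.) For fixed $q$, $n^{2/3}(\zeta_q-\zeta_{q+1})\Rightarrow\mathfrak a_q-\mathfrak a_{q+1}$.
4. **(iv)** (Erdős and Yau, 2015; Mehta, 2004.) If $q/n\to\int_b^2\rho\in(0,1)$, then $n\rho(b)(\zeta_q-\zeta_{q+1})\Rightarrow\mathfrak s$.

In the normalization of Section 5, $z_a=\sqrt{n/2}\,\big(\zeta_a-n^{-1}\sum_j\zeta_j\big)$. Removing the trace changes neither the gaps nor the expected partial sums.

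**Lemma E.4 (Spherical $p$-spin model; Auffinger et al., 2013; Subag, 2017).** Let $\nu$ be the semicircle law on $[-E_\infty,E_\infty]$. For $s\ge E_\infty$, put
$$\Psi(s)=\frac{1+\log p-s^2}2+\int\log(s-\omega)\,\nu(d\omega).$$
For $p\ge3$, this function has a unique zero $E_0$, which satisfies $E_0>E_\infty$, and $h(Z)/\sqrt n\to E_0$.

Let $d=n-1$ and use the metric induced by $v\mapsto v^{\otimes p}$. For an interval $\mathcal J$ and a spectral event $\mathcal B$, the expected number of local maxima with value $a\in\mathcal J$ and negative Hessian $aI-\Omega$ with $\Omega\in\mathcal B$ equals
$$|S^{n-1}|\Big(\frac p{2\pi}\Big)^{d/2}\int_{\mathcal J}\frac{e^{-a^2/2}}{\sqrt{2\pi}}\;\mathbb E\big[\det(aI-\Omega)\,\mathbf 1\{\Omega\preceq aI,\ \Omega\in\mathcal B\}\big]\,da.\tag{7}$$
Inside the expectation, $\Omega$ is a $d\times d$ GOE matrix with off-diagonal variance $(p-1)/p$.
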